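\documentclass[10pt,journal,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}

\title{Secants at a Singular Sampling Schedule: One Short Proof of the Cubic Minimax Law and the Timing Crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider recovery of a state from finitely many output samples with bounded errors, near a schedule at which the sampled Jacobian has corank one. For $C^4$ maps with no mixed second-order obstruction and with a nonvanishing, coercive cubic jet, Baranowski found the exact coefficient of the $\delta^{1/3}$ minimax law. Under boundary and continuity conditions on a limiting profile, he also obtained a uniform crossover for timing offsets of order $\delta^{2/3}$. We derive both theorems, including overdetermined maps and common-shift symmetries, from one elementary estimate. A Taylor expansion along straight chords shows that the least difference quotient at a given chord length equals, to leading order, the distance from a point to a fixed cone. This replaces the rescaled midpoints and the subsequence arguments of the original proofs. It also gives an $O(\delta^{2/3})$ remainder in the cubic law and shows that the continuity condition follows from the boundary condition.
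\end{abstract}

\section{Introduction}
\label{sec:introduction}

Finitely many output samples determine the state of a nonlinear system when the map from states to samples is injective, which holds generically if there are enough samples \cite{Aeyels1981}. With bounded measurement errors, the attainable accuracy depends on how far this map keeps distinct states apart, a basic principle of optimal recovery \cite{MicchelliRivlin1977}. A Jacobian of full column rank gives a local error proportional to the noise level $\delta$. At special measurement times the rank drops, and higher derivatives decide the outcome.

The closest earlier work is that of Baranowski \cite{Baranowski2026a}, who treats a drop of one in rank when the lost direction is recovered at third order. His Theorem~1 gives the exact cubic separation modulus and the resulting $\delta^{1/3}$ risk. His Theorem~2 describes the risk when the schedule is detuned by $\varepsilon=\eta\delta^{2/3}$. We know of no other proof of these results; the later paper \cite{Baranowski2026b} concerns linear systems. Related H\"older estimates, with one of the two points held fixed, are studied in variational analysis \cite{Cibulka2018,Kruger2021}. Describing a pair of points by a position, a direction, and a length is the classical blow-up of the diagonal. This construction and divided differences are standard tools for the double points of a map \cite{Ronga1973,MararMond1989}. The correction of the null vector used below is the usual one from Lyapunov--Schmidt reduction \cite[Ch.~I]{GolubitskySchaeffer1985}.

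This paper gives a common, simpler proof of the two theorems. The proofs in \cite{Baranowski2026a} place each pair in nonlinear coordinates, compare its coordinate separation with its physical separation, and divide its midpoint by that separation. Three arguments by contradiction then bound the rescaled quantities, so that limits can be taken along sequences of pairs. Nearly extremal pairs are built separately for each theorem. We keep each pair in physical coordinates and fix its length. Its difference quotient is then approximately $y+b$, where $b$ depends only on the length and the timing offset, and $y$ ranges over a fixed cone. Minimizing over pairs amounts to finding a point of the cone nearest to $-b$, and the triangle inequality controls the error.

The contributions, all under the cubic hypotheses of \cite{Baranowski2026a} recalled in Assumption~\ref{ass:cubic}, are these.
\begin{itemize}
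\item We prove one two-sided estimate for the least output separation at a prescribed state separation (Proposition~\ref{prop:separation}).
\item At zero timing offset, it gives the cubic modulus and the minimax law, with remainder $O(\delta^{2/3})$ in place of $o(\delta^{1/3})$ (Theorem~\ref{thm:cubic}).
\item After a change of scale, it gives the uniform crossover under the boundary condition of \cite{Baranowski2026a}. Continuity of the profile need not be assumed, and the small state ball need not shrink with $\delta$ (Theorem~\ref{thm:crossover}).
\end{itemize}

The formulation and the leading-order laws are Baranowski's. We also retain his reduction of risk to pairs, his shift of the midpoint along a symmetry, his use of quadratic coercivity, and his idea of canceling an output component in the range of the Jacobian by a small state correction. Everything needed is proved here.

Section~\ref{sec:problem} sets up the estimation problem. Sections~\ref{sec:cubic} and~\ref{sec:crossover} state the two theorems and the estimate behind them. Section~\ref{sec:benchmark} works out a pendulum example, and Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

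\section{Reconstruction from Samples with Bounded Errors}
\label{sec:problem}

For a system $\dot x=f(t,x)$ with output $h(t,x)$ and a schedule $\tau=(t_1,\ldots,t_N)$, the sampled-output map is
\begin{equation}
F(x_0)=\bigl(h(t_i,x(t_i;x_0))\bigr)_{i=1}^N\in\R^q .
\end{equation}
The results apply to any map $F$ that satisfies their hypotheses, whether or not it arises in this way. The nominal state is the origin of $\R^n$. Vector norms are $\ell_\infty$ norms, and $X_\rho=\{x:\|x\|\le\rho\}$. The minimax risk on $X_\rho$ is
\begin{equation}
R^\star_\rho(F,\delta)
=\inf_{\widehat x}\ \sup_{x\in X_\rho,\ \|e\|\le\delta}
\|\widehat x(F(x)+e)-x\|,
\end{equation}
where $\widehat x$ ranges over all maps $\R^q\to\R^n$. The following fact is classical \cite{MicchelliRivlin1977}; see also \cite[Prop.~1]{Baranowski2026a}.

\begin{proposition}[Risk and pairs]
\label{prop:pairs}
$2R^\star_\rho(F,\delta)$ is the supremum of $\|x-x'\|$ over $x,x'\in X_\rho$ with $\|F(x)-F(x')\|\le2\delta$.
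\end{proposition}

\begin{IEEEproof}
Both states of such a pair can produce the data $(F(x)+F(x'))/2$, so every estimator errs by at least $\|x-x'\|/2$ on one of them. Conversely, any two states consistent with the same data form such a pair. The center of the smallest coordinate box containing the consistent states therefore errs by at most half the supremum.
\end{IEEEproof}

\begin{definition}[Cubic modulus]
Put
\begin{equation}
\label{eq:modulus}
\mu^{(3)}(F,0)=\lim_{\rho\downarrow0}\
\inf_{\substack{x,x'\in X_\rho\\x\ne x'}}
\frac{\|F(x)-F(x')\|}{\|x-x'\|^3}.
\end{equation}
If this number is positive and finite, $F$ is said to have \emph{robust reconstruction order three} at the origin.
\end{definition}

\section{Corank-One Schedules with Cubic Separation}
\label{sec:cubic}

We recall the objects in which \cite{Baranowski2026a} states its results. Suppose that $F$ is $C^4$ near $0$, that $F(0)=0$ and $q\ge n$, and that $J=DF(0)$ has a one-dimensional kernel spanned by $v$. Let $\pi_J$ be the projection onto $\R^q/\im J$, normed by $\|\pi_Jy\|=\dist(y,\im J)$.

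Fix $\zeta\in\R^n$ with $\zeta^Tv=1$ and $P\in\R^{(n-1)\times q}$ so that
\begin{equation}
\Theta(x)=(PF(x),\zeta^Tx)
\end{equation}
has an invertible derivative $T=D\Theta(0)$. Note that $Tv=e_n$. The reduced output is $Q=\pi_JF\circ\Theta^{-1}$, a function of $\xi=(w,z)\in\R^{n-1}\times\R$. The mixed second-order obstruction is said to vanish if
\begin{equation}
\label{eq:mixed}
D^2F(0)[p,v]\in\im J\qquad\text{for all }p\in\R^n.
\end{equation}
In that case $Q_z=(\pi_JDF\circ\Theta^{-1})\,\partial_z\Theta^{-1}$ has no constant or linear term, because $\pi_JJ=0$ and $\partial_z\Theta^{-1}(0)=v$. Hence $Q_z(\xi)=R_2(\xi)+O(\|\xi\|^3)$ with $R_2$ homogeneous quadratic. The cubic jet is
\begin{equation}
\label{eq:Gamma}
\Gamma_3(c)=\int_{-1/2}^{1/2}\!R_2(c+se_n)\,ds
=R_2(c)+\tfrac1{12}R_2(e_n).
\end{equation}

\begin{definition}[Common-shift symmetry]
A linear subspace $\Scal\subset\R^n$ is an \emph{exact common-shift symmetry} if $F(x+s)-F(x)$ does not depend on $x$, for small $x\in\R^n$ and small $s\in\Scal$.
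\end{definition}

Fix such a subspace, possibly $\{0\}$, and a complement $\Ncal_\xi$ of $T\Scal$. The constant called $\chi_3^{\rm rect}$ in \cite{Baranowski2026a} is
\begin{equation}
\chi=\inf_{c\in\Ncal_\xi}\|\Gamma_3(c)\|.
\end{equation}

\begin{assumption}[Cubic hypotheses]
\label{ass:cubic}
$F$ is $C^4$ near $0$, $F(0)=0$, $\rank J=n-1$, and \eqref{eq:mixed} holds. Moreover, $\chi>0$, and $\|\Gamma_3(c)\|\to\infty$ as $\|c\|\to\infty$ in $\Ncal_\xi$.
\end{assumption}

\begin{theorem}[Cubic modulus and minimax law]
\label{thm:cubic}
Under Assumption~\ref{ass:cubic}, $F$ has robust reconstruction order three, with
\begin{equation}
\label{eq:mu3}
\boxed{\mu^{(3)}(F,0)=\frac{\chi}{\|v\|^3}.}
\end{equation}
For each sufficiently small fixed $\rho>0$, as $\delta\downarrow0$,
\begin{equation}
\label{eq:risk}
\boxed{R^\star_\rho(F,\delta)
=2^{-2/3}\,\frac{\|v\|}{\chi^{1/3}}\,\delta^{1/3}+O(\delta^{2/3}).}
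\end{equation}
\end{theorem}

This contains \cite[Thm.~1]{Baranowski2026a}. Appendix~\ref{app:theorems} deduces it from the case $\varepsilon=0$ of Proposition~\ref{prop:separation} below.

\section{Detuning a Cubic Schedule}
\label{sec:crossover}

Let $F_\varepsilon(x)$ be $C^4$ in $(\varepsilon,x)$ near $(0,0)$, with $F_0=F$ satisfying Assumption~\ref{ass:cubic}. As in \cite{Baranowski2026a}, the symmetry must belong to the whole family: $F_\varepsilon(x+s)-F_\varepsilon(x)$ is independent of $x$ for all small $(\varepsilon,x,s)$ with $s\in\Scal$. We call such a family a \emph{cubic family}. The constant family $F_\varepsilon=F$ is an example.

Define $\Theta_\varepsilon$ and $Q_\varepsilon$ from $F_\varepsilon$, keeping $P$, $\zeta$, and $\pi_J$ fixed. Taylor's formula gives a vector $A\in\R^q/\im J$ with
\begin{equation}
\label{eq:unfolding}
Q_{\varepsilon,z}(\xi)=\varepsilon A+R_2(\xi)
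+O(\varepsilon^2+|\varepsilon|\|\xi\|+\|\xi\|^3).
\end{equation}
The transversal case of \cite{Baranowski2026a} is $A\ne0$; we allow any $A$. For $R\ge0$, set
\begin{align}
G_\eta(R)&=\inf_{c\in\Ncal_\xi}\|\eta RA+R^3\Gamma_3(c)\|,
\label{eq:G}\\
R_\star(\eta)&=\sup\{R\ge0:G_\eta(R)\le2\}.
\end{align}

\begin{theorem}[Uniform timing crossover]
\label{thm:crossover}
Let $F_\varepsilon$ be a cubic family. Let $K\subset\R$ be compact, and assume the boundary condition
\begin{equation}
\label{eq:boundary}
\sup\{R\ge0:G_\eta(R)<2\}=R_\star(\eta),\qquad\eta\in K.
\end{equation}
Then there are $\rho_0,C_K>0$ such that, as $\delta\downarrow0$,
\begin{equation}
\label{eq:crossover}
\boxed{R^\star_\rho(F_{\eta\delta^{2/3}},\delta)
=\frac{\|v\|}{2}R_\star(\eta)\,\delta^{1/3}+o_K(\delta^{1/3}),}
\end{equation}
uniformly for $\eta\in K$ and $C_K\delta^{1/3}\le\rho\le\rho_0$. Moreover, $R_\star$ is continuous on $K$.
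\end{theorem}

A radius $\rho(\delta)\downarrow0$ with $\delta^{1/3}=o(\rho(\delta))$ eventually lies in this range, so the statement contains \cite[Thm.~2]{Baranowski2026a}. A one-dimensional quotient gives the explicit profile of \cite[Cor.~2]{Baranowski2026a}, now with a rate.

\begin{corollary}[Scalar profile]
\label{cor:scalar}
Let $F_\varepsilon$ be a cubic family with $q=n$, and identify the quotient isometrically with $\R$. Suppose that $\Gamma_3(c)=\gamma_0+\frac12c^TMc$ on $\Ncal_\xi$, with $\gamma_0>0$ and $M\succ0$. Then $R_\star(\eta)$ is the unique positive root of
\begin{equation}
\gamma_0R^3+A\eta R=2,
\end{equation}
and \eqref{eq:crossover} holds for every compact $K$ with remainder $O_K(\delta^{2/3})$.
\end{corollary}

\subsection{The estimate behind both theorems}

For $0\le d\le2\rho/\|v\|$, define the least output separation
\begin{equation}
\sigma_{\varepsilon,\rho}(d)
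=\min_{\substack{x,x'\in X_\rho\\\|x-x'\|=d\|v\|}}
\|F_\varepsilon(x)-F_\varepsilon(x')\|.
\end{equation}
We express it through the derivatives
\begin{equation}
\begin{gathered}
H_2=D^2F(0),\qquad H_3=D^3F(0),\\
\dot J=\partial_\varepsilon DF_\varepsilon(0)\big|_{\varepsilon=0}.
\end{gathered}
\end{equation}
The matrix $J$ maps $W=\ker\zeta^T$ bijectively onto $\im J$. By \eqref{eq:mixed}, there is therefore a linear map $L:\R^n\to W$ with
\begin{equation}
\label{eq:L}
JLm=-H_2[m,v].
\end{equation}
Put
\begin{equation}
\begin{gathered}
B(m)=H_2[m,Lm]+\tfrac12H_3[m,m,v],\\
a=\dot Jv,\qquad g=\tfrac1{24}H_3[v,v,v].
\end{gathered}
\end{equation}
The space $\Ncal=T^{-1}\Ncal_\xi$ is a complement of $\Scal$. Define the cone
\begin{equation}
\Ccal=\{Jk+B(m):k\in W,\ m\in\Ncal\}\subset\R^q,
\end{equation}
which need not be convex.

\begin{proposition}[Separation as distance to a cone]
\label{prop:separation}
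For a cubic family and all $\varepsilon\in\R$, $d\ge0$,
\begin{equation}
\label{eq:cone}
\boxed{G_\varepsilon(d)=d\,\dist(-\varepsilon a-d^2g,\ \Ccal).}
\end{equation}
Write $\beta=d+|\varepsilon|^{1/2}$. There are $\rho_0,C_0>0$ such that, for $0<\rho\le\rho_0$, $|\varepsilon|\le\rho_0^2$, and $0\le d\le2\rho/\|v\|$,
\begin{align}
\sigma_{\varepsilon,\rho}(d)&\ge G_\varepsilon(d)-C_0d\beta^3,
\label{eq:lower}\\
\sigma_{\varepsilon,\rho}(d)&\le G_\varepsilon(d)+C_0d\beta^3
\quad\text{if }C_0\beta\le\rho.
\label{eq:upper}
\end{align}
\end{proposition}

Appendix~\ref{app:separation} contains the proof. Tilting a chord by $k$ adds about $Jk$ to its difference quotient, and moving its midpoint to $m$ adds about $B(m)$. Together these sweep out $\Ccal$. The error bound $C_0d\beta^3$ does not involve $\rho$, which is why fixed and shrinking balls can be treated together.

\section{A Mechanical Benchmark}
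\label{sec:benchmark}

As an illustration, take the undamped pendulum $\theta''=-\sin\theta$ with initial state $x=(\theta(0),\theta'(0))$, and measure the angle at times $0$ and $\pi+\varepsilon$. The linearized solution is $\theta_1(t)=x_1\cos t+x_2\sin t$. By variation of constants, the cubic part of $\theta(\pi)$ is
\begin{equation}
\frac16\int_0^\pi\theta_1(t)^3\sin t\,dt
=\frac{\pi}{16}x_2(x_1^2+x_2^2).
\end{equation}
Here $\im J$ is spanned by $(1,-1)^T$, $v=e_2$, $H_2=0$, and $\Scal=\{0\}$. Thus
\begin{equation}
B(m)=\frac{\pi}{16}(m_1^2+3m_2^2)e_2,\quad
a=-e_2,\quad g=\frac{\pi}{64}e_2.
\end{equation}
By \eqref{eq:jets} below, the hypotheses of Corollary~\ref{cor:scalar} hold. The cone is the half-plane $y_1+y_2\ge0$, so \eqref{eq:cone} reads
\begin{equation}
G_\varepsilon(d)=\max\Bigl\{0,\ \frac{\pi}{128}d^3-\frac{\varepsilon d}{2}\Bigr\}.
\end{equation}
Hence $\mu^{(3)}=\pi/128$, and the profile solves $\pi R^3/128-\eta R/2=2$. Both agree with the zero-damping values in \cite[Sec.~V-A]{Baranowski2026a}.

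\section{Conclusion}
\label{sec:conclusion}

For a cubic family, the least output separation at a given state separation is governed by the distance from $-\varepsilon a-d^2g$ to a fixed cone. The cubic modulus is obtained at $\varepsilon=0$, and the crossover is obtained when $\varepsilon$ and $d^2$ are comparable. The boundary condition plays no part in the separation estimate. It enters only at the end, as the condition that the last crossing of the noise threshold depends continuously on that threshold.

\appendices

\section{Proof of the Separation Estimate}
\label{app:separation}

Implied constants depend only on the family and on the fixed choices of Section~\ref{sec:cubic}. They do not grow when $\rho_0$ is decreased. Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\begin{aligned}
DF_\varepsilon(x)={}&J+H_2[x,\cdot]+\varepsilon\dot J+\tfrac12H_3[x,x,\cdot]\\
&+O\bigl((\|x\|+|\varepsilon|^{1/2})^3\bigr).
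\end{aligned}
\end{equation}
By \eqref{eq:L}, the corrected null vector $v_m=v+Lm$ satisfies
\begin{equation}
\label{eq:cancel}
\zeta^Tv_m=1,\qquad Jv_m+H_2[m,v_m]=H_2[m,Lm].
\end{equation}

\emph{The cone formula.}
This paragraph translates the reduced jet into physical coordinates and is the only one that uses $\Theta_\varepsilon$. For small $m\in\R^n$ and $\lambda=\|m\|+|\varepsilon|^{1/2}$, \eqref{eq:taylor} and \eqref{eq:cancel} give
\[
DF_\varepsilon(m)v_m=\varepsilon a+B(m)+O(\lambda^3).
\]
Hence $D\Theta_\varepsilon(m)v_m=e_n+O(\lambda^2)$. Also $\Theta_\varepsilon(m)=Tm+O(\lambda^2)$, and $DQ_\varepsilon=O(\lambda)$ at that point because $DQ_0(0)=0$. Differentiating $Q_\varepsilon\circ\Theta_\varepsilon=\pi_JF_\varepsilon$ at $m$ in the direction $v_m$ and using \eqref{eq:unfolding}, we get
\[
\varepsilon A+R_2(Tm)=\pi_J(\varepsilon a+B(m))+O(\lambda^3).
\]
Therefore
\begin{equation}
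\label{eq:jets}
A=\pi_Ja,\quad R_2(Tm)=\pi_JB(m),\quad \tfrac1{12}R_2(e_n)=\pi_Jg,
\end{equation}
where the third identity follows from the second at $m=v$ and from \eqref{eq:mixed}. For $d>0$, substituting $c=Tm/d$ in the definition of $G_\varepsilon(d)$ gives \eqref{eq:cone}. All claims of the proposition are trivial for $d=0$, so let $d>0$ from now on.

\emph{Coercivity.}
There is a constant $C$ such that
\begin{equation}
\label{eq:coercive}
\|k\|+\|m\|^2\le C\|Jk+B(m)\|,\quad k\in W,\ m\in\Ncal.
\end{equation}
Both sides scale by $s^2$ under $(k,m)\mapsto(s^2k,sm)$, so it suffices to show that the right side vanishes only at the origin. If $Jk+B(m)=0$, then $R_2(Tm)=0$, and $\Gamma_3$ is constant on $\R Tm\subset\Ncal_\xi$. Assumption~\ref{ass:cubic} forces $m=0$, and then $k=0$.

\emph{Expansion of a secant.}
Consider a pair $m\pm du/2$ with $m\in\Ncal$, $\|u\|=\|v\|$, and $\lambda=\|m\|+\beta$ small. Exchanging its endpoints if necessary, write
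\[
u=\alpha v_m+k,\qquad\alpha=\zeta^Tu\ge0,\quad k\in W.
\]
Since $\alpha$ is bounded and $|\alpha-1|\|v\|\le\|u-\alpha v\|=\|\alpha Lm+k\|$, both $\alpha-1$ and $u-v$ are $O(\lambda+\|k\|)$. The difference quotient of the pair is
\begin{align*}
\Delta&=\frac{F_\varepsilon(m+du/2)-F_\varepsilon(m-du/2)}{d}\\
&=\int_{-1/2}^{1/2}DF_\varepsilon(m+sdu)\,u\,ds.
\end{align*}
Insert \eqref{eq:taylor}. The terms odd in $s$ integrate to zero, and \eqref{eq:cancel} leaves
\begin{align*}
\Delta={}&Jk+H_2[m,k]+\alpha H_2[m,Lm]+\varepsilon\dot Ju\\
&+\tfrac12H_3[m,m,u]+\tfrac{d^2}{24}H_3[u,u,u]+O(\lambda^3).
\end{align*}
Dropping $H_2[m,k]$ and replacing $\alpha$ by $1$ and $u$ by $v$ costs $O(\lambda(\|k\|+\lambda^2))$. Put
\[
y=Jk+B(m)\in\Ccal,\qquad b=\varepsilon a+d^2g=O(\beta^2).
\]
By \eqref{eq:coercive}, we have shown that
\begin{equation}
\label{eq:secant}
\boxed{\|\Delta-(y+b)\|\le C_1\lambda\,(\|y\|+\beta^2)}
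\end{equation}
for a constant $C_1$. If $y=O(\beta^2)$, then $m=O(\beta)$ by \eqref{eq:coercive}, and so
\begin{equation}
\label{eq:sharp}
\Delta=y+b+O(\beta^3).
\end{equation}
Finally, $0\in\Ccal$ gives $\dist(-b,\Ccal)\le\|b\|$.

\emph{Lower bound.}
Take any pair in $X_\rho$ at distance $d\|v\|$. A common shift along $\Scal$ of size $O(\rho_0)$ puts its midpoint in $\Ncal$ and preserves $d$ and $\Delta$. The shifted pair may leave $X_\rho$, but $\lambda=O(\rho_0)$, so \eqref{eq:secant} applies with $C_1\lambda\le\frac12$ when $\rho_0$ is small. We must show that $\|\Delta\|\ge\dist(-b,\Ccal)-O(\beta^3)$. This is clear if $\|\Delta\|\ge\|b\|$. Otherwise, \eqref{eq:secant} gives
\[
\|y\|\le2\|b\|+\tfrac12(\|y\|+\beta^2).
\]
Thus $y=O(\beta^2)$, and \eqref{eq:sharp} proves \eqref{eq:lower}.

\emph{Upper bound.}
By \eqref{eq:coercive}, some $y=Jk+B(m)\in\Ccal$ is nearest to $-b$. It satisfies $\|y\|\le2\|b\|$, so $k=O(\beta^2)$ and $m=O(\beta)$. For small $\rho_0$ we have $\|k\|\le\|v\|$. Since $v_m\ne0$, there is then an $\alpha\ge0$ for which $u=\alpha v_m+k$ has norm $\|v\|$. The points $m\pm du/2$ are $O(\beta)$, so they lie in $X_\rho$ if $C_0$ is large and $C_0\beta\le\rho$. For this pair, \eqref{eq:sharp} proves \eqref{eq:upper}.\hfill$\blacksquare$

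\section{Proof of the Cubic Law and the Crossover}
\label{app:theorems}

\emph{The modulus.}
Apply Proposition~\ref{prop:separation} to the constant family, with $G_0(d)=\chi d^3$. By \eqref{eq:lower}, the infimum in \eqref{eq:modulus} is at least $(\chi-O(\rho))/\|v\|^3$. Letting $d\downarrow0$ in \eqref{eq:upper} shows that it is at most $\chi/\|v\|^3$. This proves \eqref{eq:mu3}.

\emph{Bounds on the risk.}
Let $K$ be any compact set, $\eta\in K$, and $\varepsilon=\eta\delta^{2/3}$ with $\delta$ small. Put $d=R\delta^{1/3}$ and $\widehat G(R)=\sigma_{\varepsilon,\rho}(d)/\delta$, wherever this is defined. Then $G_\varepsilon(d)=\delta G_\eta(R)$, and Proposition~\ref{prop:pairs} gives
\begin{equation}
\begin{gathered}
R^\star_\rho(F_\varepsilon,\delta)=\tfrac12\|v\|\widehat R\,\delta^{1/3},\\
\widehat R=\sup\{R:\widehat G(R)\le2\}.
\end{gathered}
\end{equation}
Decrease $\rho_0$ so that $C_0\beta\le\chi/4$ throughout Proposition~\ref{prop:separation}. Since $\beta^2\le2(d^2+|\varepsilon|)$, \eqref{eq:G} and \eqref{eq:lower} show that $G_\eta(R)$ and $\widehat G(R)$ are both at least
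\[
\tfrac{\chi}{2}R^3-\bigl(\|A\|+\tfrac{\chi}{2}\bigr)|\eta|R.
\]
They therefore exceed $2$ beyond some $\bar R$ that depends only on $K$.

On $[0,\bar R]$ we have $\beta=O_K(\delta^{1/3})$. If $C_K$ is large and $C_K\delta^{1/3}\le\rho\le\rho_0$, then \eqref{eq:lower} and \eqref{eq:upper} apply on this whole interval and give $|\widehat G-G_\eta|\le C_K\delta^{1/3}$. For $\eta_0\in K$, \eqref{eq:G} also gives $|G_\eta-G_{\eta_0}|\le C_K|\eta-\eta_0|$ there. For $\ell>0$, let
\[
r(\eta,\ell)=\max\{R\ge0:G_\eta(R)\le\ell\}.
\]
The set is compact because $G_\eta$ tends to infinity and is continuous by \eqref{eq:cone}. Comparing sublevel sets, we obtain
\begin{equation}
\label{eq:sandwich}
\widehat R,\ R_\star(\eta)\in\bigl[\,r(\eta_0,2-\kappa),\ r(\eta_0,2+\kappa)\,\bigr]
\end{equation}
whenever $\kappa=C_K(\delta^{1/3}+|\eta-\eta_0|)\le1$.

\emph{End of the proof of Theorem~\ref{thm:cubic}.}
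Take $K=\{0\}$. Since $r(0,\ell)=(\ell/\chi)^{1/3}$, \eqref{eq:sandwich} gives $\widehat R=(2/\chi)^{1/3}+O(\delta^{1/3})$, which is \eqref{eq:risk}.\hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:crossover}.}
Fix $\eta_0\in K$ and let $\kappa\downarrow0$. The right endpoint in \eqref{eq:sandwich} tends to $R_\star(\eta_0)$ because the sublevel sets are nested and compact. The left endpoint tends to $\sup\{R:G_{\eta_0}(R)<2\}$, which is the same number by \eqref{eq:boundary}. Hence both $\widehat R$ and $R_\star(\eta)$ tend to $R_\star(\eta_0)$ as $(\eta,\delta)\to(\eta_0,0)$, uniformly in the admissible $\rho$. In particular, $R_\star$ is continuous on $K$. Given a tolerance, each $\eta_0$ has a neighborhood in $K$ on which $|\widehat R-R_\star(\eta)|$ is within that tolerance for all small $\delta$. Finitely many such neighborhoods cover $K$, which proves \eqref{eq:crossover}.\hfill$\blacksquare$

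\emph{Proof of Corollary~\ref{cor:scalar}.}
Let $p(R)=\gamma_0R^3+A\eta R$. Then $G_\eta\ge p$, with equality wherever $p\ge0$. So $r(\eta,\ell)$ is the positive root of $p(R)=\ell$, which is unique by Descartes' rule of signs. At this root $p'(R)=2\gamma_0R^2+\ell/R>0$, so $r$ is smooth on $\R\times(0,\infty)$. Now \eqref{eq:sandwich} with $\eta_0=\eta$ gives $\widehat R=R_\star(\eta)+O_K(\delta^{1/3})$.\hfill$\blacksquare$

\end{document}
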